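\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Differentially Private $k$-Median via Sampling\\ on Hierarchically Separated Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit private $k$-median for $n$ points in a $d$-dimensional Euclidean ball of radius $\Lambda$. Cohen-Addad et al.\ (2022) gave an $\eps$-differentially private algorithm with expected cost $O(d^{3/2}\log n)\cdot\opt+O(kd^2\log^2 n/\eps)\cdot\Lambda$ and running time $\tilde O(ndk^2)$. We give a short, self-contained proof that these guarantees can be achieved. When the quadtree dynamic program is run with $(+,\times)$ in place of $(\min,+)$, it samples all $k$ centers at once from the exponential mechanism. No noisy counts, thresholds or composition theorems are needed. The bounds also improve: the approximation factor becomes $O(d\log(nd))$, the error due to privacy becomes $O(kd\log(nd)/\eps)\cdot\Lambda$, and the running time holds in the worst case.
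\end{abstract}

\section{Introduction}
The $k$-median problem asks for $k$ centers minimizing the total distance from the input points to their nearest center. When the points describe people, good centers can reveal much about individuals. \emph{Differential privacy (DP)}~\cite{DMNS} prevents this: an algorithm is $\eps$-DP if changing one input point changes the probability of any set of outputs by a factor of at most $e^\eps$.

\paragraph{Private Clustering.}
Privacy forces an additive error, so an algorithm is judged by three quantities: its approximation factor, its additive error and its running time. The main theorem of Cohen-Addad, Epasto, Lattanzi, Mirrokni, Munoz, Saulpic, Schwiegelshohn and Vassilvitskii~\cite[Theorem~1]{source} controls all three. For $n$ points in a ball of radius $\Lambda$ in $\R^d$, it gives an $\eps$-DP algorithm with running time $\tilde O(ndk^2)$ and expected cost\footnote{The additive term is printed with an $O(\cdot)$ in the abstract of~\cite{source} and without one in the theorem. For $\eps\le1$, ours is smaller than the constant-free expression as soon as $d\log n$ exceeds an absolute constant.}
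\begin{equation}\label{eq:target}
O(d^{3/2}\log n)\cdot\opt+O\!\left(\frac{kd^2\log^2 n}{\eps}\right)\cdot\Lambda .
\end{equation}
The algorithm builds a random quadtree, adds Laplace noise to the number of points in each cell, prunes below cells with a small noisy count, and optimizes over the rest by dynamic programming. Its analysis uses two inductions to track the noise through the dynamic program, a third to compose the privacy losses, a branching process to bound the size of the pruned tree, and a quoted distortion bound.

\paragraph{Previous Work.}
The shortest known argument for private $k$-median ignores running time. Gupta et al.~\cite[Theorem~4.1 and Section~4.2]{gupta} apply the exponential mechanism of McSherry and Talwar~\cite{MT} to all $k$-subsets of a net of the ball. This gives additive error $O(kd\log n/\eps)\cdot\Lambda$ in exponential time.

Efficient algorithms have instead combined many private steps. Gupta et al.\ use private local search, and Ghazi et al.~\cite{GKM} first construct private candidate centers. Fan, Li and Li~\cite{FLL} run a two-phase greedy search on a tree with noisy counts, built on a public finite metric. Dupr\'e la Tour, Henzinger and Saulpic~\cite{DHS} analyze an error-tolerant version of the Mettu--Plaxton greedy algorithm on nets. Andersson et al.~\cite{AACH} obtain a constant factor with additive error $\tilde O(kd/\eps)\cdot\Lambda$, even on dynamic inputs, from bicriteria solutions, dimension reduction and a non-private approximation algorithm. Several of these results have a much better approximation factor than~\eqref{eq:target}, and we do not compete with them on that front.

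\paragraph{Our Results and Techniques.}
We show that on a quadtree the one-step argument of Gupta et al.\ is already efficient. The tree cost of a solution splits as a sum over the two children of a cell, so its weight in the exponential mechanism splits as a product. The recursion that finds the best solution in~\cite{source} therefore also computes the total weight of all solutions, and lets us sample one. The tree is exponentially large, but inside a cell without input points all solutions have the same weight, and we only need to count them. This shortcut leaves the output distribution unchanged, so it needs no privacy or error analysis.

Privacy and accuracy then both follow from a single use of the exponential mechanism, and the running time follows from counting non-empty cells. With $H=O(d\log(nd))$ the depth of the tree, Theorem~\ref{thm:main} gives expected cost
\[
2H\cdot\opt+\frac{3kH}{\eps}\cdot\Lambda+\Lambda
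\]
in time $O(nHk^2)$. Since $H=O(d^{3/2}\log n)$, this implies~\eqref{eq:target}. The last $\Lambda$ is the price of rounding to cells of diameter $\Lambda/n$. The algorithm of~\cite{source} rounds in the same way, and the term is absorbed in~\eqref{eq:target} for every $\eps\le kd^2\log^2n$.

The ingredients are known; to our knowledge, their combination is new. Shifted quadtrees~\cite{harpeled} and dynamic programming for $k$-median on trees~\cite{tamir} are classical. Dynamic programming has been used to sample the exponential mechanism for frequency lists~\cite{BDB} and quantiles~\cite{GJK}, and handling all empty bins together is a folklore device (see~\cite{HKM}). A recent paper on heavy hitters~\cite{hier} also replaces level-by-level noise with one exponential mechanism over subtrees.

Sections~\ref{sec:prelim} and~\ref{sec:kmed} contain the entire proof, including the two standard lemmas it uses. That proof changes the algorithm. For readers interested in the noisy-count algorithm itself, Appendix~\ref{ap:noisy} gives a direct analysis of it, after two corrections to its description. The main proof does not use the appendix. We do not treat the parallel and $k$-means extensions of~\cite{source}.

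\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
The input is a multiset $P$ of at most $n$ points in the closed ball $B\subset\R^d$ of radius $\Lambda$ around the origin. The parameters $n\ge2$, $k$, $d$, $\Lambda$ and $\eps$ are public. Two inputs are \emph{neighbors} if they differ by adding, removing or replacing one point. We write $\cost(P,C)=\sum_{p\in P}\min_{x\in C}\|p-x\|$, and $\opt$ for the least cost of $k$ centers. Projecting a center onto $B$ does not increase its distance to any point of $B$. We may therefore fix an optimal solution inside $B$, and we let $p^*$ be its center nearest to $p$.

Running times count operations on real numbers, including exponentials and random draws, at unit cost. The continuous noise of~\cite{source} presupposes such a model as well.

\paragraph{Differential privacy.}
Any function of the output of an $\eps$-DP algorithm is $\eps$-DP, directly from the definition. Our only other tool is the exponential mechanism.

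\begin{lemma}[\cite{MT}]\label{lem:em}
Let $R$ be a finite set. Suppose that for each $S\in R$, the score $f(P,S)$ changes by at most $\Delta$ between neighbors, and let $\lambda=\eps/(2\Delta)$. Drawing $S$ with probability $\pi(S)$ proportional to $e^{-\lambda f(P,S)}$ is $\eps$-DP, and for every $S^*\in R$,
\[
\E[f(P,S)]\le f(P,S^*)+\lambda^{-1}\ln|R| .
\]
\end{lemma}
\begin{proof}
Between neighbors, each weight and the sum of all weights change by a factor of at most $e^{\eps/2}$, which gives privacy. Next, $\lambda\,(f(P,S)-f(P,S^*))=\ln(\pi(S^*)/\pi(S))\le\ln(1/\pi(S))$. By concavity, the last term has expectation at most $\ln\E[1/\pi(S)]=\ln|R|$.
\end{proof}

\paragraph{Randomly-shifted Quadtrees.}
Let $L=\lceil\log_2(4n\sqrt d)\rceil$ and $H=dL$. Draw $u$ uniformly from $[0,2\Lambda)^d$. The quadtree $T$ is the complete binary tree of depth $H$ whose nodes, called \emph{cells}, are the following boxes. The root is $r=[-\Lambda,3\Lambda)^d-u$, which contains $B$. The two children of a cell at depth $i$ are its halves along coordinate $1+(i\bmod d)$.

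Thus the cells at depth $d\ell$ form a grid of side $s_\ell=4\Lambda2^{-\ell}$, and the leaves have diameter $\sqrt d\,s_L\le\Lambda/n$. The tree is independent of $P$ and is never built in full. Let $\dist_T(p,q)$ be the diameter of the smallest cell containing $p$ and $q$.

\begin{lemma}\label{lem:tree}
For all $p,q\in B$, we have $\E[\dist_T(p,q)]\le2H\|p-q\|+\Lambda/n$.
\end{lemma}
\begin{proof}
For $1\le\ell\le L$, each $u_j$ is uniform modulo $s_\ell$. Hence grid $\ell$ separates $p$ from $q$ with probability at most $\sum_j|p_j-q_j|/s_\ell\le\sqrt d\,\|p-q\|/s_\ell$. If it is the first grid to do so, then $\dist_T(p,q)\le2\sqrt d\,s_\ell$. Each of the $L$ grids therefore contributes at most $2d\|p-q\|$ to the expectation. If no grid separates the points, then $\dist_T(p,q)\le\Lambda/n$.
\end{proof}

\section{Sampling algorithm for $k$-Median}\label{sec:kmed}

\paragraph{Algorithm.}
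For a cell $c$, let $N(c)=|P\cap c|$ and $\delta(c)=\min\{\diam(c),2\Lambda\}$. We call $c$ \emph{empty} if $N(c)=0$. A \emph{placement} is a multiset of leaves. Under a placement $S\neq\emptyset$, a point $p$ \emph{pays} $\delta(c)$, where $c$ is the smallest cell containing both $p$ and a leaf of $S$. Let $\cost_T(P,S)$ be the total payment. Our aim is to draw a placement of size $k$ with probability proportional to $e^{-\lambda\,\cost_T(P,S)}$, where $\lambda=\eps/(4\Lambda)$.

For a placement $S$ inside a cell $c$, define
\[
f_c(S)=\begin{cases}\cost_T(P\cap c,S)&\text{if }S\ne\emptyset,\\ N(c)\,\delta(\mathrm{parent}(c))&\text{if }S=\emptyset,\end{cases}
\qquad\text{and let}\qquad
Z_c(j)=\sum_{\substack{S\text{ inside }c\\|S|=j}}e^{-\lambda f_c(S)} .
\]
Here the root counts as its own parent. Suppose that $c$ has children $c_1,c_2$, and that $S\ne\emptyset$ has parts $S_1,S_2$ inside them. A point of $c_i$ is served within $c_i$ if $S_i\neq\emptyset$, and pays $\delta(c)$ otherwise. Therefore
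\begin{equation}\label{eq:split}
f_c(S)=f_{c_1}(S_1)+f_{c_2}(S_2).
\end{equation}
We have $Z_c(0)=e^{-\lambda f_c(\emptyset)}$. For $j\ge1$, writing $m_c$ for the number of leaves inside $c$,
\begin{align}
Z_c(j)&=\sum_{i=0}^jZ_{c_1}(i)\,Z_{c_2}(j-i)&&\text{if $c$ is not a leaf,}\label{eq:rec}\\
Z_c(j)&=\binom{m_c+j-1}{j}\,e^{-\lambda N(c)\delta(c)}&&\text{if $c$ is a leaf or is empty.}\label{eq:base}
\end{align}
The first formula follows from~\eqref{eq:split}. In the second, the binomial coefficient counts the placements, and each of them has $f_c(S)=N(c)\delta(c)$. Algorithm~\ref{alg:main} computes these numbers bottom-up, then sends the $k$ centers down the tree.

\begin{algorithm}[ht]
\caption{Sampled-kMedian($P$)}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the shift $u$. Find the non-empty cells of $T$ and their counts.
\State Compute $Z_c(0),\dots,Z_c(k)$ for all non-empty cells $c$, bottom-up, by~\eqref{eq:rec} and~\eqref{eq:base}. Whenever a value is needed for an empty cell, here or later, obtain it from~\eqref{eq:base}.
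\State $S\gets\mathrm{Sample}(r,k)$.
\State \textbf{Return} the midpoints of the leaves of $S$, projected onto $B$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Sample($c,j$)}\label{alg:sample}
\begin{algorithmic}[1]
\State If $j=0$, \textbf{return} $\emptyset$. If $c$ is a leaf, \textbf{return} $j$ copies of $c$.
\State Let $c_1,c_2$ be the children of $c$. Draw $i\in\{0,\dots,j\}$ with probability $Z_{c_1}(i)Z_{c_2}(j-i)/Z_c(j)$.
\State \textbf{Return} the union of $\mathrm{Sample}(c_1,i)$ and $\mathrm{Sample}(c_2,j-i)$, drawn independently.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $H=d\lceil\log_2(4n\sqrt d)\rceil$. Algorithm~\ref{alg:main} is $\eps$-DP, and its $k$ centers have expected cost at most
\[
2H\cdot\opt+\left(\frac{3kH}{\eps}+1\right)\Lambda .
\]
Its worst-case running time is $O(nHk^2)=\tilde O(ndk^2)$.
\end{theorem}

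\paragraph{Analysis.}
We first check that the sampler has the intended distribution.

\begin{lemma}\label{lem:sample}
$\mathrm{Sample}(c,j)$ returns each placement $S$ of size $j$ inside $c$ with probability $e^{-\lambda f_c(S)}/Z_c(j)$.
\end{lemma}
\begin{proof}
If $j=0$ or $c$ is a leaf, there is only one placement. Otherwise let $i=|S_1|$. By induction and~\eqref{eq:split}, the probability of $S$ is
\[
\frac{Z_{c_1}(i)Z_{c_2}(j-i)}{Z_c(j)}\cdot\frac{e^{-\lambda f_{c_1}(S_1)}}{Z_{c_1}(i)}\cdot\frac{e^{-\lambda f_{c_2}(S_2)}}{Z_{c_2}(j-i)}=\frac{e^{-\lambda f_c(S)}}{Z_c(j)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Fix $T$, which is independent of $P$. Under a given placement, each point pays an amount in $[0,2\Lambda]$ that does not depend on the other points. By Lemma~\ref{lem:sample}, $\mathrm{Sample}(r,k)$ is therefore the mechanism of Lemma~\ref{lem:em} with $f=\cost_T$ and $\Delta=2\Lambda$. The output $C$ is a function of $T$ and $S$, so it is $\eps$-DP.

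\emph{Cost.} If a cell $c$ contains $p$ and a leaf of $S$, then the projected midpoint of that leaf is within both $\diam(c)$ and $2\Lambda$ of $p$. Hence $\cost(P,C)\le\cost_T(P,S)$. Let $S^*$ consist of the leaves containing the $k$ optimal centers. Under $S^*$, a point $p$ pays at most $\dist_T(p,p^*)$. There are at most $2^{Hk}$ placements of size $k$, so Lemma~\ref{lem:em} gives
\[
\E[\cost(P,C)\mid T]\le\sum_{p\in P}\dist_T(p,p^*)+\frac{4\Lambda}{\eps}\cdot Hk\ln2 .
\]
By Lemma~\ref{lem:tree}, the sum has expectation at most $2H\cdot\opt+\Lambda$. Since $4\ln2<3$, the bound follows.

\emph{Running time.} Passing a point to the correct child takes one comparison, so Step 1 takes time $O(nH)$ and finds at most $n(H+1)$ cells. Step 2 spends $O(k^2)$ on each of them, because the first $j$ values of~\eqref{eq:base} can be computed successively in time $O(j)$. For the same reason, a call $\mathrm{Sample}(c,j)$ with $j\ge1$ takes time $O(j)$ apart from its recursive calls. The values of $j$ at one depth add up to $k$, so Steps 3 and 4 take time $O(Hk)$.
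\end{proof}

Formula~\eqref{eq:rec} is a convolution. In exact arithmetic, the fast Fourier transform thus lowers the running time to $\tilde O(ndk)$, the figure given in the abstract of~\cite{source}.

\section{Conclusion}
A single draw from the exponential mechanism on a shifted quadtree solves private $k$-median in time near-linear in $n$. It meets the guarantees of~\cite{source}, and for $d\le n^{O(1)}$ its additive error has the same order as that of the exponential-time algorithm of~\cite{gupta}. The approximation factor comes entirely from Lemma~\ref{lem:tree}. It would be interesting to find a score with constant distortion that can be sampled as easily.

\newpage
\appendix

\section{Supplementary Material -- The Algorithm with Noisy Counts}\label{ap:noisy}

Here we analyze Algorithm~1 of~\cite{source}, with two corrections. We scale the noise to the actual depth of the tree, which exceeds the value $d\log n$ used there. We also use the standard shifted quadtree of Section~\ref{sec:prelim}, for a reason explained at the end. The proof accounts for two points that the analysis in~\cite{source} passes over: the chosen solution depends on the noise, and cells can have diameter of order $\sqrt d\,\Lambda$.

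\paragraph{Algorithm.}
Let $b=2H/\eps$, and call a cell \emph{small} if its diameter is at most $\Lambda/n$. For small cells set $w(c)=\eta(c)=0$. For the others set $w(c)=N(c)+\eta(c)$, where the $\eta(c)$ are independent $\Lap(b)$ variables, with density $e^{-|x|/b}/(2b)$. Starting at the root, \emph{split} each reached cell with $w(c)>2b$ into its two children, and let $U$ be the resulting tree. The algorithm only ever evaluates $w$ on $U$.

For a multiset $S$ of $k$ leaves of $U$, let $F(S)$ be the set of maximal cells of $U$ that contain no member of $S$. For a function $g$ on cells, write
\[
g[S]=\sum_{c\in F(S)}g(c)\,\diam(c).
\]
The dynamic program is~\eqref{eq:rec} over $(\min,+)$, with value $w(c)\diam(c)$ for a cell without a center and value $0$ for a leaf of $U$ with a center. It thus finds an $S$ minimizing $w[S]$. The output is the set of midpoints of the cells of $S$.

\begin{theorem}\label{thm:noisy}
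This algorithm is $\eps$-DP, has expected running time $O(nHk^2)$, and has expected cost at most $4H\cdot\opt+O(kH^2/\eps+1)\cdot\Lambda$.
\end{theorem}

For $d\le n$ we have $H=O(d\log n)$, which gives~\eqref{eq:target}. For $d>n$ and $\eps\le1$, the bound~\eqref{eq:target} is trivial, as any output costs at most $4n\sqrt d\,\Lambda$.

\begin{proof}
We fix $T$ until the last step.

\emph{Privacy and time.} A point lies in at most $H$ cells that are not small, so their counts change by at most $2H$ in total between neighbors. The density of the whole vector $w$ thus changes by a factor of at most $e^{2H/b}=e^\eps$, and the output is a function of $w$. At most $nH$ non-empty cells are split, and an empty cell, once reached, is split with probability at most $e^{-2}/2$. Hence $\E|U|\le1+2nH+e^{-2}\,\E|U|$, so $\E|U|\le4nH$. Each cell of $U$ takes time $O(k^2)$.

\emph{Noise.} For a cell $v$, let $Y_v=\eta(v)\diam(v)$. Let $X_v$ be the sum of $Y_c$ over the siblings $c$ of the cells on the path from the root to $v$, and put $M=\max_{v\in U}\max\{|X_v|,|Y_v|\}$. The paths from the root to the members of any $S$ form a tree with at most $k$ leaves. Cutting below each branching cell breaks it into fewer than $2k$ downward paths, and the one from $v'$ to $v$ contributes $X_v-X_{v'}$ to $\eta[S]$. Therefore
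\begin{equation}\label{eq:noise}
|\eta[S]|\le4kM\qquad\text{for every }S.
\end{equation}

Each $W\in\{X_v,Y_v\}$ involves at most one cell per depth, so the squared diameters of its cells sum to at most $d\sum_{\ell\ge0}ds_\ell^2\le(5d\Lambda)^2$. Set $\sigma=10bd\Lambda$. Since $\E[e^{t\Lap(b)}]=1/(1-b^2t^2)$ for $|t|<1/b$, and $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$, we get $\E[e^{\pm W/\sigma}]\le4/3$. Thus $\E[e^{|W|/\sigma}]\le3$. The event $v\in U$ depends only on the noise at proper ancestors of $v$, so it is independent of $W$. Summing over $v$ gives $\E[e^{M/\sigma}]\le6\,\E|U|\le24nH$. By Jensen's inequality,
\[
\E[M]\le\sigma\ln(24nH)=O(H^2\Lambda/\eps).
\]

\emph{Cost.} Let $S$ be the chosen solution. A point in $c\in F(S)$ has a center in the parent of $c$, at distance at most $2\diam(c)$. All other points lie in members of $S$. Those in small members cost at most $\Lambda$ in total. Any other member $v$ was not split, so its points cost at most $N(v)\diam(v)\le2b\,\diam(v)+M$. The output therefore costs at most
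\[
2N[S]+\Lambda+k\,(8b\sqrt d\,\Lambda+M).
\]
Let $S^*$ consist of the leaves of $U$ containing the optimal centers. For every solution, $N[\cdot]+\eta[\cdot]-w[\cdot]$ comes from disjoint small cells and lies in $[0,\Lambda]$. Together with $w[S]\le w[S^*]$ and~\eqref{eq:noise}, this gives
\[
N[S]\le N[S^*]+8kM+\Lambda .
\]
Finally, a cell of $F(S^*)$ that contains $p$ does not contain $p^*$, so $N[S^*]\le\sum_p\dist_T(p,p^*)$. Taking expectations over the noise, and then over $T$ with Lemma~\ref{lem:tree}, finishes the proof.
\end{proof}

\paragraph{On the cutting rule.}
The tree described in~\cite{source} cuts each cell at a random position in its middle third. With independent uniform cuts, cells become elongated and the distortion is not logarithmic, even for $d=2$.

To see this, let $h(c)$ be the vertical side of a cell. A vertical cut followed by horizontal cuts multiplies $\E\sum h(c)^2$ by $2\,\E[\xi^2+(1-\xi)^2]=28/27$, where $\xi$ is uniform in $[1/3,2/3]$. The cell at depth $6$ containing the origin lies in $B$, and its descendants at depth $2i$ therefore satisfy $\E\sum h(c)^2=\Omega((28/27)^i\Lambda^2)$. Let $t=3^{-i-1}\Lambda$. The vertical cut of such a descendant $c$ separates $p\in c$ from $p+(t,0)\in c$ for a set of points $p$ of area $t\,h(c)$, and these pairs have tree distance at least $h(c)$. Averaging over $p\in B$, some pair has expected distortion $\Omega((28/27)^i)$. For $i=\lfloor\frac12\log_3n\rfloor$, this is $n^{\Omega(1)}$.

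\end{document}
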